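\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{array}
\usepackage{times}
\usepackage{fullpage}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\AAS}{\textsc{all-agents-sat}}
\newcommand{\MC}{\textsc{multicolored clique}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\uu}{\mathbf{u}}
\DeclareMathOperator{\score}{score}
\begin{document}

\title{The Complexity of Satisfying Modest Agents in Budget Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A divisible budget is shared among $m$ projects. Each of $n$ agents proposes an affordable division, and accepts any outcome that meets at least $\tau$ of her $m$ demands. When $\tau=1$, an outcome accepted by everybody always exists. We ask how hard it is to decide existence when the agents are only slightly less modest and insist on two demands, or on some other minority of them.

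For $\tau=2$ the problem can be solved in time $n^{O(\log n/\log\log n)}$, and for any fixed fraction of the projects below one half in time $n^{O(\log n)}$, up to a polynomial in the input size. Under the Exponential Time Hypothesis (ETH), both exponents have the optimal order. The problem is strongly NP-complete when $m/2-O(\sqrt{m\log m})\le\tau\le m-2$, and under ETH the term $\sqrt{m\log m}$ cannot be replaced by anything of larger order. This settles the case $\tau=m/2$, left open by Gourv\`es, Lampis, Melissinos and Pagourtzis. All our lower bounds hold for tight demands, that is, when every proposal uses the whole budget. For tight demands and $\tau=m-1$, we improve the known pseudopolynomial algorithm to a strongly polynomial one.
\end{abstract}

\section{Introduction}

Deciding collectively how to spend a common budget is a standard task in computational social choice \cite{AS21,FPPV21}. Most models give each agent a numerical utility for the outcome. Gourv\`es, Lampis, Melissinos and Pagourtzis \cite{GLMP} proposed a model in which an agent simply accepts or rejects a division, according to how many of her demands it meets. Their hardness results for deciding unanimous acceptance concern agents who insist on nearly all of their demands. At the other end of the scale, they observed that agents who insist on a single demand can always be satisfied together.

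This article asks what happens when the agents insist on \emph{two} demands, or more generally on a minority of them. A reduction from a covering problem looks like the obvious answer, but the model resists it. The agents have the same budget as the planner, so they cannot make the irrelevant projects expensive. We show that, under ETH, the problem is in fact neither polynomial nor NP-hard, and we determine its running time up to a constant in the exponent.

\subsection{The Model}

We use the model of \cite{GLMP}. There are $m$ projects, $n$ agents and a budget $B>0$. Agent $i$ has a demand vector $\dd^i\in\mathbb{R}_{\ge0}^m$ whose total $\sum_j d^i_j$ is at most $B$. The demands are \emph{tight} if every total equals $B$. A \emph{solution} is a vector $\x\in\mathbb{R}_{\ge0}^m$, and it is \emph{budget-feasible} if its total is at most $B$. With $[m]=\{1,\dots,m\}$, let
\[
\score(\x,\dd)=|\{j\in[m]: x_j\ge d_j\}|.
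\]
The solution $\x$ \emph{satisfies} agent $i$ if $\score(\x,\dd^i)\ge\tau$. The unit of money is irrelevant. While \cite{GLMP} takes $B=1$, \emph{we take $B=m$}, so that the even division is $(1,\dots,1)$.

In complexity statements, the threshold is a fixed function $\tau=\tau(m)\in[m]$, computable in time polynomial in $m$. Conditions on this function are only required for all sufficiently large $m$. The \emph{at-least-half scenario} of \cite{GLMP} is $\tau=\lceil m/2\rceil$.

\begin{definition}[\AAS$(\tau)$ \cite{GLMP}]
The input $I$ is a list of $n$ rational demand vectors. The question is whether some budget-feasible solution satisfies all $n$ agents.
\end{definition}

\begin{example}\label{ex}
Let $m=4$ and $\tau=2$, and consider an agent with demands $(0,1,1,2)$. Her first demand is always met. A solution close to $(1,1,1,1)$ misses her last demand, so it satisfies her exactly when $x_2\ge1$ or $x_3\ge1$. Near the even division, the agent therefore behaves like a clause. However, $(2,0,0,2)$ violates this clause and still satisfies her. She cannot prevent this by raising her last demand, because her total is already $4$.
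\end{example}

Our lower bounds close such loopholes with additional agents. The number of agents needed to do so governs the complexity of the problem.

\subsection{Contributions and Organization}

For integers $2\le\tau\le m/2$, define
\begin{equation}\label{eq:K}
K(m,\tau)=\frac{(m-2\tau)^2}{m}\,\ln\frac m\tau .
\end{equation}
We often write $K$ for short. We answer four questions, and Table \ref{tab} collects the resulting classification.

\begin{itemize}
\item \emph{How many modest agents does it take to make an instance difficult?} Fewer than $e^{K/5}$ agents can always be satisfied (Section \ref{sec:few}). Our main technical result is a converse: for large $m$, an explicit group of $m^{O(1)}e^{O(K)}$ agents with tight demands enforces a clause like that of Example \ref{ex} (Section \ref{sec:clauses}). Up to a polynomial, the population needed for a negative answer to be possible is thus enough to encode the search for a clique of size $\lfloor m/2\rfloor$.

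\item \emph{How hard is it to meet two demands, or a minority of the demands, of every agent?} We give quasi-polynomial algorithms and matching lower bounds under ETH for the three ranges marked with a star in Table \ref{tab} (Section \ref{sec:qp}).

\item \emph{Where does NP-hardness begin?} The problem is strongly NP-complete for $m/2-O(\sqrt{m\log m})\le\tau\le m-2$. Under ETH, it is not NP-hard if $m/2-\tau=\omega(\sqrt{m\log m})$ (Section \ref{sec:np}). In particular, the at-least-half scenario is NP-complete, which answers a question of \cite{GLMP}.

\item \emph{Which thresholds are polynomial for tight demands?} Besides the known cases $\tau\in\{1,m\}$, we show that $\tau=m-1$ is solvable in strongly polynomial time (Section \ref{sec:abo}). Under ETH, no threshold with $2\le\tau\le m-2$ is polynomial (Corollary \ref{cor:notP}).
\end{itemize}

\begin{table}[ht]
\begin{center}
\caption{\label{tab}Complexity of \AAS$(\tau)$, for constants $\varepsilon>0$ and $1/2<\beta<1$. Starred entries omit a factor polynomial in the input size, and their lower bounds assume ETH. Unless stated otherwise, an entry holds for both general and tight demands.}
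\medskip
\begin{tabular}{l|ll}
Threshold & Complexity & Source\\
\hline
$\tau=1$ & the answer is always yes & \cite{GLMP}\\
$2\le\tau\le m^{1-\varepsilon}$ & $n^{\Theta(\log n/\log\log n)}$ \ $(*)$ & Thm.~\ref{thm:qp}\\
$\varepsilon m\le\tau\le(\frac12-\varepsilon)m$ & $n^{\Theta(\log n)}$ \ $(*)$ & Thm.~\ref{thm:qp}\\
$\tau=\frac m2-\Theta(m^\beta)$ & $n^{\Theta((\log n)^{1/(2\beta-1)})}$ \ $(*)$ & Thm.~\ref{thm:qp}\\
$\frac m2-O(\sqrt{m\log m})\le\tau\le m-2$ & strongly NP-complete & Thm.~\ref{thm:np} (\cite{GLMP} for constant $m-\tau$)\\
$\tau=m-1$, general demands & strongly NP-complete & \cite{GLMP}\\
$\tau=m-1$, tight demands & strongly polynomial & Thm.~\ref{thm:abo}\\
$\tau=m$ & polynomial & \cite{GLMP}
\end{tabular}
\end{center}
\end{table}

We use the following fact, which is Observation 1 of \cite{GLMP}.

\begin{observation}\label{obs}
Rounding each $x_j$ down to the nearest element of $\{0,d^1_j,\dots,d^n_j\}$ changes no score. Hence \AAS$(\tau)$ is in NP, and it can be decided by testing at most $(n+1)^m$ solutions.
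\end{observation}

\subsection{Related Work}

The closest work is that of Gourv\`es et al.~\cite{GLMP}. They prove that \AAS$(m-1)$ is strongly NP-complete in general, and give a pseudopolynomial branching algorithm for tight demands. They also prove that \AAS$(m-c)$ is strongly NP-complete with tight demands for every constant $c\ge2$, and we reuse that reduction for thresholds very close to $m$. Finally, they show that \emph{minimizing} the budget is NP-hard for $\tau\in\{1,m/2\}$. In those two reductions the planner has less money than each agent requests, so they do not apply to \AAS.

In portioning, as studied by Freeman et al.~\cite{FPPV21}, the agents also report divisions, but they evaluate an outcome by its distance from their report. In participatory budgeting the projects are usually indivisible; see the survey of Aziz and Shah \cite{AS21}.

The score of $\x$ against $\dd$ is the number of battlefields won in a Colonel Blotto game with ties awarded to $\x$. The random solution of Section \ref{sec:few} uses the classical idea of uniform marginals, which goes back to Borel \cite{Borel} and to Gross and Wagner \cite{GW}. Behnezhad et al.~\cite{BBDHPS} design algorithms for reaching a prescribed payoff against \emph{every} allocation of the opponent. Our opponent is restricted to an explicit list, and the difficulty comes from the choice of that list. The recent complexity results of Bichler and Ghosh \cite{BG} and of Pollatos and Kontogiannis \cite{PK} concern equilibria of Blotto games.

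It is a familiar phenomenon that a probabilistic existence proof makes exhaustive search quasi-polynomial. Dominating sets in tournaments are the standard example, studied by Megiddo and Vishkin \cite{MV} and by Papadimitriou and Yannakakis \cite{PY}. Our quasi-polynomial algorithms are of this kind, and most of our work goes into showing that they are optimal.

For thresholds near $m/2$ we need a family of sets resembling a covering code. Rabani and Shpilka \cite{RS} constructed explicit codes of polynomial size and covering radius $m/2-c\sqrt{m\log m}$. The sign vectors in our Lemma \ref{lem:design} come from the same circle of ideas, and combine limited independence \cite{ABI} with the fourth moment method \cite{Berger}. Encoding a choice by two opposite inequalities, and grouping variables to obtain lower bounds under ETH, are also standard \cite{CFK}.

\section{Instances with Few Agents}\label{sec:few}

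\begin{theorem}\label{thm:few}
Let $2\le\tau\le m/2$. Every instance with fewer than $e^{K(m,\tau)/5}$ agents admits a budget-feasible solution which satisfies all of them.
\end{theorem}

\begin{proof}
Form $q=\lfloor m/2\rfloor$ disjoint pairs of projects and give $m/q$ to each pair. Pair $i$ divides its share in proportions $w_i$ and $1-w_i$, where the $w_i$ are independent and uniform in $[0,1]$. By the union bound, it suffices to show that a fixed agent is unsatisfied with probability at most $e^{-K/5}$.

Let $a_i,b_i$ be her demands in pair $i$, in units of $m/q$, and let $D_i=a_i+b_i$. Then $\sum_iD_i\le q$. The number of her demands met in pair $i$ is $Y_i=\mathbf 1(w_i\ge a_i)+\mathbf 1(w_i\le1-b_i)$.
\begin{itemize}
\item If $D_i\le1$, then $Y_i\in\{1,2\}$ and $\Pr[Y_i=2]=1-D_i$.
\item If $D_i>1$, then $Y_i\in\{0,1\}$ and $\Pr[Y_i=0]\le D_i-1$.
\end{itemize}
In both cases $\mathbb{E}Y_i\ge2-D_i$, so $\mathbb{E}\sum_iY_i\ge q$. Hoeffding's inequality \cite{Hoeffding} gives
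\[
\Pr\Big[\sum_iY_i\le\tau-1\Big]\le\exp\Big(-\frac{2(q-\tau+1)^2}{q}\Big)\le\exp\Big(-\frac{(m-2\tau)^2}{m}\Big).
\]
This is enough when $\tau>m/100$, because then $\ln(m/\tau)<5$.

Suppose $\tau\le m/100$ and put $k=\tau-1$. If more than $k$ pairs have $D_i\le1$, the agent is always satisfied. Otherwise
\[
\sum_i\Pr[Y_i=0]\le\sum_{i:D_i>1}(D_i-1)\le\sum_{i:D_i\le1}(1-D_i)\le k .
\]
She is unsatisfied only if $Y_i=0$ for at least $q-k\ge0.49m$ pairs. By independence and a union bound over the sets of $q-k$ pairs, this has probability at most
\[
\frac{k^{q-k}}{(q-k)!}\le\Big(\frac{ek}{q-k}\Big)^{q-k}\le\Big(\frac{6\tau}{m}\Big)^{0.49m}\le\Big(\frac\tau m\Big)^{m/5}\le e^{-K/5},
\]
where we used $6\tau/m\le\sqrt{\tau/m}$.
\end{proof}

Theorem \ref{thm:few} suggests the following algorithm, which we call \emph{bounded search}. Compute $K-5\ln n$ with error at most $1/2$. If the result exceeds $1/2$, answer yes. Otherwise, test the solutions of Observation \ref{obs}. The enumeration takes place only when
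\begin{equation}\label{eq:search}
K(m,\tau)\le5\ln n+1 .
\end{equation}

\section{Expressing Constraints with Agents}\label{sec:clauses}

\begin{definition}
A \emph{clause} consists of a set $J$ of one to four projects and a rational number $\theta_j\in[0,2]$ for each $j\in J$. A solution $\x$ \emph{fulfills} the clause if $x_j\ge\theta_j$ for some $j\in J$, and \emph{violates} it otherwise.
\end{definition}

In this section and in the appendix, all implicit constants are absolute. We have not tried to optimize them.

\begin{proposition}\label{prop:clause}
There is a constant $m_0$ such that the following holds whenever $m\ge m_0$ and $2\le\tau\le m/2$. For every clause, there is a group of at most $m^{O(1)}e^{O(K)}$ agents with tight demands such that:
\begin{enumerate}
\item[(a)] every solution which fulfills the clause, and has all coordinates at least $1-1/m$, satisfies the whole group;
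\item[(b)] every budget-feasible solution which satisfies the whole group fulfills the clause.
\end{enumerate}
The group can be constructed deterministically in time polynomial in $m$, $e^K$ and the length of the clause. Each demand is an integer combination of $1/(2m^2)$ and the numbers $\theta_j$.
\end{proposition}

Fix a clause and put $k=\tau-1$. It suffices to construct a family of vectors of total \emph{at most} $m$ with the following properties.
\begin{enumerate}
\item[(A)] Every member $\dd$ has $d_j\le\theta_j$ for all $j\in J$, and has $k$ designated projects outside $J$ on which $d_j\le1-1/m$.
\item[(B)] Every budget-feasible solution which violates the clause has score at most $k$ against some member.
\end{enumerate}
Indeed, since $k+4<m$, each member can be made tight by raising its demand for a project that is neither designated nor in $J$. This preserves (A) and (B). Then (A) gives (a), and (B) gives (b). We use two constructions, depending on the distance from $\tau$ to $m/2$.

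\subsection{Minority Scenario}

\begin{proof}[Proof of Proposition \ref{prop:clause} when $\tau\le(\frac12-10^{-6})m$]
Let $\gamma=k/(2m)$. Take all nonnegative vectors $\dd$ of total at most $m$ such that:
\begin{itemize}
\item outside $J$, all entries are multiples of $\gamma$, and at least $k$ of them are zero;
\item for $j\in J$, the entry $d_j$ is either $\theta_j$ or a smaller multiple of $\gamma$.
\end{itemize}
Property (A) is immediate.

For (B), let $\x$ be budget-feasible and violate the clause. Raising a coordinate outside $J$ can only increase scores, so we may assume that $\x$ has total exactly $m$. Its total outside $J$ is then at least $m-8\ge m/2$. Let $T$ consist of the $k$ projects outside $J$ with the largest $x_j$. Then $\sum_{j\in T}x_j\ge k/2$.

Set $d_j=0$ on $T$. For $j\notin T$, let $d_j$ be the least multiple of $\gamma$ strictly above $x_j$, replaced by $\theta_j$ if $j\in J$ and $\theta_j$ is smaller. The total of $\dd$ is at most $m-k/2+\gamma m=m$, so $\dd$ belongs to the family. Since $d_j>x_j$ for all $j\notin T$, we have $\score(\x,\dd)=k$.

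A member is described by the subset of $J$ on which $d_j=\theta_j$, together with $m$ nonnegative integers of sum at most $2m^2/k$. These descriptions are easily listed, and their number is at most
\[
16\binom{\lfloor2m^2/k\rfloor+m}{m}\le16\Big(e\Big(\frac{2m}{k}+1\Big)\Big)^m\le16\Big(\frac m\tau\Big)^{5m}.
\]
Here we used $k\ge\tau/2$ and $m/\tau\ge2$. In the present range $K=\Theta(m\ln(m/\tau))$, so the bound is $e^{O(K)}$.
\end{proof}

\subsection{Almost-Half Scenario}

The previous family contains an approximate copy of every offending solution. Near $m/2$ this is too expensive, as we may be allowed only polynomially many agents. We use instead agents whose demands outside $J$ take just two values. For a proper subset $T$ of $[p]$ and $t\in[0,1]$, define $\uu(T,t)\in\mathbb{R}^p_{\ge0}$ by
\[
u_j(T,t)=
\begin{cases}
1-t & \text{if } j\in T,\\
1+t\,|T|/(p-|T|) & \text{if } j\notin T.
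\end{cases}
\]
Its total is $p$. If $|T|\ge k$, the even division scores at least $k$ against it. The next lemma provides a small collection of such sets against which no solution can guarantee more than $k$, even with some extra money.

\begin{lemma}\label{lem:two}
Let $p$ and $k$ be positive integers such that
\begin{equation}\label{eq:sigma}
\sigma:=\max\Big\{\Big|\frac kp-\frac12\Big|,\ \frac{20}{p}\Big\}\le10^{-5}.
\end{equation}
In time $p^{O(1)}e^{O(\sigma^2p)}$ one can construct a family $\mathcal T$ of subsets of $[p]$, each of size $k$ or $\lceil2p/3\rceil$, with the following property. For every $\y\in\mathbb{R}^p_{\ge0}$ of total at most $p+20$, there are $T\in\mathcal T$ and $t\in[0,1]$ such that $\score(\y,\uu(T,t))\le k$.
\end{lemma}

\begin{proof}[Sketched proof]
For each $t$, consider the projects on which $\y$ lies below the low demand or reaches the high one. The more of them $T$ contains, the lower the score. If they form at most $90\%$ of all projects, a covering code supplies a set of size $k$ containing noticeably more than half of them. To score above $k$, the solution must then deviate upwards more often than downwards, which costs money. Integrating over $t$ shows that it can afford this only if most of its coordinates are close to two values $1\pm t_0$, in similar proportions. A set of size $\lceil2p/3\rceil$ defeats every solution of that shape.

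The complete proof is in Appendix \ref{app:two}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clause} when $\tau>(\frac12-10^{-6})m$]
Identify the projects outside $J$ with $[p]$, where $p=m-|J|$. We have $|k-p/2|\le m/2-\tau+1$. Hence (\ref{eq:sigma}) holds for large $m$, and $\sigma^2p=O(K+1)$. Let $\mathcal T$ be given by Lemma \ref{lem:two}, and put $\lambda=1-8/m$.

Take every $T\in\mathcal T$ and every pair $a,b$ of nonnegative multiples of $1/m$ such that
\[
a\le1\qquad\text{and}\qquad a|T|+b(p-|T|)\le m .
\]
For each choice, create the vector with entries $\theta_j$ on $J$, $\lambda a$ on $T$, and $\lambda b$ elsewhere. Its total is at most $8+\lambda m=m$. There are $m^{O(1)}e^{O(K)}$ such vectors. Property (A) holds because $|T|\ge k$ and $\lambda a\le1-1/m$.

For (B), let $\x$ be budget-feasible and violate the clause. It meets no demand in $J$. The vector $\y=(x_j/\lambda)_{j\notin J}$ has total at most $m/\lambda\le m+16\le p+20$. By Lemma \ref{lem:two}, it scores at most $k$ against some $\uu(T,t)$. Round the two values of $\uu(T,t)$ up to multiples $a$ and $b$ of $1/m$. Then $a\le1$, the total is at most $p+1\le m$, and the score has not increased. So $\x$ scores at most $k$ against the member created for $(T,a,b)$.
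\end{proof}

\subsection{From Clauses to Cliques}

An instance of \MC{} is a graph whose vertices are partitioned into $q$ independent sets, called classes, of $W$ vertices each. The question is whether it has a clique of size $q$. This problem is NP-complete, and W[1]-hard with parameter $q$ \cite{CFK,FHRV}.

\begin{theorem}\label{thm:red}
Given integers $m\ge m_0$ and $2\le\tau\le m/2$, and an instance of \MC{} with $q\le m/2$ classes of size $W$, one can construct in time $(mW)^{O(1)}e^{O(K(m,\tau))}$ an equivalent instance of \AAS{} with $m$ projects, threshold $\tau$ and tight demands. All demands are multiples of $1/(2m^2(W+1))$.
\end{theorem}

\begin{proof}
Number the vertices of each class from $1$ to $W$, and let $\eta=1/(m(W+1))$. For $i\in[q]$, write $y_i=x_{2i-1}$ and $z_i=x_{2i}$. The choice of vertex $v_i$ in each class $i$ is encoded by
\begin{equation}\label{eq:code}
y_i=1+\eta v_i,\qquad z_i=1-\eta v_i\quad(i\in[q]),\qquad x_j=1\quad(j>2q).
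\end{equation}
We use three kinds of clauses.
\begin{enumerate}
\item The unit clauses $y_i\ge1+\eta$ and $z_i\ge1-\eta W$ for $i\in[q]$, and $x_j\ge1$ for $j>2q$.
\item For $i\in[q]$ and $1\le v<W$, the clause ``$y_i\ge1+\eta(v+1)$ or $z_i\ge1-\eta v$''.
\item For non-adjacent vertices $v$ of class $i$ and $v'$ of class $i'\ne i$, the clause
\[
y_i\ge1+\eta(v+1)\ \text{ or }\ z_i\ge1-\eta(v-1)\ \text{ or }\ y_{i'}\ge1+\eta(v'+1)\ \text{ or }\ z_{i'}\ge1-\eta(v'-1).
\]
\end{enumerate}
There are $O(m^2W^2)$ clauses. The instance is the union of their groups from Proposition \ref{prop:clause}.

Every vector of the form (\ref{eq:code}) has total $m$, has all coordinates at least $1-1/m$, and fulfills the clauses of the first two kinds. It fulfills a clause of the third kind exactly when $(v_i,v_{i'})\ne(v,v')$. By (a), a clique yields a budget-feasible solution satisfying all agents.

Conversely, let $\x$ be budget-feasible and satisfy all agents. By (b), it fulfills every clause. Let $v_i$ be the largest $v\in[W]$ with $y_i\ge1+\eta v$, which exists by the unit clauses. The clauses of the first two kinds give $z_i\ge1-\eta v_i$. Thus $\x$ is coordinatewise at least the vector (\ref{eq:code}), and the budget forces equality. The clauses of the third kind now say that the chosen vertices form a clique.
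\end{proof}

\section{Deciding Whether All Agents Can Be Satisfied}

ETH asserts that, for some $\delta>0$, \textsc{3-sat} on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. It implies that \textsc{3-coloring} on $\nu$ vertices cannot be solved in time $2^{o(\nu)}$, and that FPT $\ne$ W[1] \cite{CFK,IPZ}.

\subsection{Minority Scenario}\label{sec:qp}

\begin{theorem}\label{thm:qp}
Fix $\varepsilon>0$ and $1/2<\beta<1$. Suppose that $\tau$ lies in one of the following three ranges, and define $g$ accordingly:
\[
g(n)=
\begin{cases}
\log n/\log\log n & \text{if } 2\le\tau\le m^{1-\varepsilon},\\
\log n & \text{if } \varepsilon m\le\tau\le(\frac12-\varepsilon)m,\\
(\log n)^{1/(2\beta-1)} & \text{if } \frac m2-\tau=\Theta(m^\beta).
\end{cases}
\]
Then \AAS$(\tau)$ can be solved in time $n^{O(g(n))}|I|^{O(1)}$. Under ETH, it cannot be solved in time $n^{o(g(n))}|I|^{O(1)}$, even for tight demands.
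\end{theorem}

\begin{proof}
By (\ref{eq:K}), we have $K=\Theta(f(m))$, where $f(m)$ is $m\log m$, $m$ and $m^{2\beta-1}$, respectively. In each case, $f(m)=O(\log n)$ implies $m=O(g(n))$, and $\log n=O(f(m))$ implies $g(n)=O(m)$.

For the upper bound, run bounded search; instances with bounded $m$ are handled directly by Observation \ref{obs}. By (\ref{eq:search}), the $(n+1)^m$ solutions are enumerated only if $m=O(g(n))$.

For the lower bound, take an instance of \textsc{3-coloring} with $\nu$ vertices, where $\nu$ is large. Let $m$ be the least integer with $mf(m)\ge\nu$, so that $mf(m)=\Theta(\nu)$. Split the vertices into $q=\lfloor m/2\rfloor$ parts of size at most $\lceil\nu/q\rceil$. For each part, create a class consisting of its proper $3$-colorings. Join two colorings of different parts if together they are proper. Add isolated vertices until every class has size $W=3^{\lceil\nu/q\rceil}=2^{O(f(m))}$. Cliques of size $q$ correspond to proper colorings of the whole graph.

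Theorem \ref{thm:red} produces an equivalent instance $I$ with tight demands in time $2^{O(f(m))}=2^{o(\nu)}$. By duplicating agents, we may assume that $\log n=\Theta(f(m))$. Then $g(n)=O(m)$, and a running time of $n^{o(g(n))}|I|^{O(1)}$ would be $2^{o(mf(m))}=2^{o(\nu)}$.
\end{proof}

\subsection{At-Least-Half Scenario and Beyond}\label{sec:np}

\begin{theorem}\label{thm:np}
If $m/2-C\sqrt{m\ln m}\le\tau\le m-2$ for a constant $C$, then \AAS$(\tau)$ is strongly NP-complete, even for tight demands. If instead $(m/2-\tau)/\sqrt{m\ln m}\to+\infty$, then it can be solved in time $2^{n^{o(1)}}|I|^{O(1)}$, and so it is not NP-hard unless ETH fails.
\end{theorem}

\begin{proof}
We begin with the second statement. If $\tau=1$, the answer is yes \cite[Proposition 1]{GLMP}. Otherwise we run bounded search. Since $K/\ln m\to\infty$, condition (\ref{eq:search}) implies $m\le n^{o(1)}$, and hence $(n+1)^m\le2^{n^{o(1)}}$. A polynomial reduction from \textsc{3-sat} would then contradict ETH.

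For the first statement, membership in NP is Observation \ref{obs}. Take an instance of \MC{} with $N=qW$ vertices, where $N\ge m_0$ is large. Put $m=N^4$ and $c=m-\tau(m)$, the number of demands that an agent may miss. Adding a project with zero demands raises every score by one and preserves tightness, up to a change of unit. It therefore suffices to build an equivalent instance with \emph{at most} $m$ projects in which every agent may miss $c$ demands.

If $c\ge m/2$, apply Theorem \ref{thm:red} with $m$ projects and threshold $\tau(m)$. The assumption on $\tau$ gives $K=O(\log m)$, so the reduction is polynomial.

If $N\le c<m/2$, apply Theorem \ref{thm:red} with $2c$ projects and threshold $c$. Here $K=0$.

If $2\le c<N$, we use the reduction of \cite[Theorem 6]{GLMP}, which we recall because $c$ is not constant here. Complement the graph and add $c+2$ isolated edges. The new graph has a vertex cover of size $r=N-q+c+2$ exactly when the original one has a clique of size $q$. Choose the unit so that the budget is $r$, and create a project for each vertex. For each edge, create an agent who demands $1$ on both endpoints, $(r-2)/(c-1)\ge1$ on each of $c-1$ new projects private to her, and $0$ elsewhere. Her demands are tight, and she is satisfied exactly when one of her positive demands is met. Meeting a private demand can be replaced by funding an endpoint at no extra cost. So all agents can be satisfied exactly when the vertex cover exists. The number of projects is $O(N^3)$, which is less than $m$.

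In all three cases the demands have a common denominator polynomial in $N$, so the hardness is strong.
\end{proof}

\begin{corollary}\label{cor:notP}
If $2\le\tau\le m-2$, then \AAS$(\tau)$ with tight demands is not solvable in polynomial time unless FPT $=$ W[1]. In particular, it is not polynomial under ETH.
\end{corollary}

\begin{proof}
If $\tau(m)>m/2$ for all large $m$, use Theorem \ref{thm:np}. Otherwise, given $q$, search for the least $m\ge\max\{2q,m_0\}$ with $2\le\tau(m)\le m/2$. This $m$ is a computable function of $q$, and $K\le m\ln m$. Theorem \ref{thm:red} followed by a polynomial algorithm would thus be a fixed-parameter algorithm for \MC.
\end{proof}

\subsection{All-But-One Scenario: Tight Demands}\label{sec:abo}

The upper limit $m-2$ in Corollary \ref{cor:notP} cannot be raised. When $\tau=m-1$, the task is to select for each agent the one demand that will be ignored. We show that, for tight demands, all these selections can be recovered by comparing every agent with the agent closest to the solution.

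\begin{theorem}\label{thm:abo}
Let $m\ge2$ and $\tau=m-1$, and suppose that the demands are tight. Using $O(n^3m^3)$ additions, subtractions and comparisons, one can list $O(n^2m^2)$ solutions, each satisfying all agents, such that every budget-feasible solution satisfying all agents is coordinatewise at least one of them. Consequently, \AAS$(m-1)$ with tight demands is solvable in strongly polynomial time.
\end{theorem}

\begin{proof}
We identify agents with their demand vectors. A \emph{guess} consists of an agent $\mathbf a$, two distinct projects $j$ and $l$, and a value $\theta\in\{0,d^1_j,\dots,d^n_j\}$. For each guess, assign a project $\pi(\mathbf b)$ to every agent $\mathbf b$ as follows.
\begin{itemize}
\item If $b_j>\theta$, let $\pi(\mathbf b)=j$.
\item Otherwise, let $\pi(\mathbf b)$ maximize $b_k-a_k$ over $k\ne j$, choosing $l$ only if it is the unique maximizer.
\end{itemize}
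List the solution $\mathbf z$ given by $z_k=\max(\{0\}\cup\{b_k:\pi(\mathbf b)\ne k\})$. It satisfies all agents. Also list every demand vector that satisfies all agents. There are $O(n^2m^2)$ candidates, and each takes $O(nm)$ operations.

Let $\x^0$ be budget-feasible and satisfy all agents. If it is a demand vector, it is listed. Otherwise there is a vector $\x\ge\x^0$ of total exactly $m$ which is not a demand vector: either $\x^0$ already has total $m$, or it can be raised to total $m$ in infinitely many ways.

Every agent $\mathbf b$ has the same total as $\x$, differs from $\x$, and is satisfied by $\x$. Hence she has exactly one project $k=\pi^*(\mathbf b)$ with $b_k>x_k$. Define her \emph{gap} by
\[
\delta(\mathbf b)=b_k-x_k=\sum_{k'\ne k}(x_{k'}-b_{k'})>0 .
\]
Let $\mathbf a$ have the smallest gap, denoted by $\delta$, and let $j=\pi^*(\mathbf a)$. The numbers $x_k-a_k$ for $k\ne j$ are nonnegative and sum to $\delta$. Let $l$ index a largest one. Then
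\begin{equation}\label{eq:gap}
0\le x_k-a_k\le\delta\quad(k\ne j),\qquad x_k-a_k<\delta\quad(k\notin\{j,l\}).
\end{equation}
Finally, let $\theta$ be the largest element of $\{0,d^1_j,\dots,d^n_j\}$ not exceeding $x_j$.

We claim that this guess gives $\pi=\pi^*$. By the choice of $\theta$, we have $b_j>\theta$ exactly when $\pi^*(\mathbf b)=j$. Suppose now that $\pi^*(\mathbf b)=k\ne j$. Then
\[
b_k-a_k=\delta(\mathbf b)+(x_k-a_k)\ge\delta .
\]
For $k'\notin\{j,k\}$ we have $b_{k'}-a_{k'}\le x_{k'}-a_{k'}$. By (\ref{eq:gap}), this is at most $\delta$, and strictly less unless $k'=l$. So $k$ is a maximizer, and the only other possible maximizer is $l$. Therefore $\pi(\mathbf b)=k$, as claimed.

Since $\x^0\le\x$, the solution $\x^0$ also misses the demand of $\mathbf b$ on $\pi^*(\mathbf b)$, and so it meets all her other demands. It follows that $\mathbf z\le\x^0$. To decide the problem, check whether some listed solution is budget-feasible.
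\end{proof}

The cheapest listed solution also gives the minimum budget needed to satisfy everybody, whenever that minimum is at most the available budget.

\section{Conclusion and Future Work}

Because the agents and the planner have the same budget, only a large population of modest agents can block every solution. We have shown that a polynomial increase of this population is already enough to encode cliques. This explains why, under ETH, the complexity passes through a range of quasi-polynomial running times before becoming NP-complete just below $\tau=m/2$.

Some questions remain. Our reductions use nearby demand values, so it would be interesting to know how the complexity changes when the planner may overspend by a small fraction. Theorem \ref{thm:abo} relies on exact tightness. For integer demands, is \AAS$(m-1)$ fixed-parameter tractable in the largest amount that an agent leaves unused? Finally, that theorem bounds by $O(n^2m^2)$ the number of minimal budget-feasible solutions satisfying all agents, and we do not know the true order of this number.

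\appendix

\section{Sets with Large Intersections}\label{app:design}

Arrange a finite set $Q$ on a circle. Its \emph{cyclic intervals} of length $a\le|Q|$ are the $|Q|$ runs of $a$ consecutive elements, one for each starting point. Every element lies in exactly $a$ of them. Writing $v(S)=\sum_{j\in S}v_j$ for a real vector $v$, the average of $v(S)$ over these intervals is therefore $\frac{a}{|Q|}v(Q)$.

In both appendices, $p$, $k$ and $\sigma$ satisfy (\ref{eq:sigma}). In particular, $p\ge2\cdot10^6$ and $0.49p\le k\le0.51p$.

\begin{lemma}\label{lem:design}
In time $p^{O(1)}e^{O(\sigma^2p)}$ one can construct a family $\mathcal S$ of $k$-element subsets of $[p]$ such that, for every $E\subseteq[p]$ with $|E|\le0.9p$, some $T\in\mathcal S$ satisfies
\[
|T\cap E|\ge\min\Big\{|E|,\ \Big(\frac12+501\sigma\Big)|E|+20\Big\}.
\]
\end{lemma}

\begin{proof}
We first construct sign vectors, then turn them into sets of size $k$, and finally obtain the additive term.

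Let $b=\lfloor10^{-9}\sigma^{-2}\rfloor\ge10$. Partition $[p]$ into $r=\lceil p/b\rceil=O(1+\sigma^2p)$ blocks of size at most $b$. Let $\Xi$ be a list of $p^{O(1)}$ vectors in $\{-1,1\}^p$ such that the coordinates of a uniformly random member $\xi$ are unbiased and $4$-wise independent. For instance, evaluate each polynomial of degree at most $3$ over the field with $2^{\lceil\log_2p\rceil}$ elements at $p$ fixed distinct points, and keep one bit of each value.

Let $v\in\mathbb{R}^p$, let $Q$ be a block, and let $v_Q$ be the restriction of $v$ to $Q$. The variable $Z_Q=\sum_{j\in Q}\xi_jv_j$ has $\mathbb{E}Z_Q^2=\|v_Q\|_2^2$ and $\mathbb{E}Z_Q^4\le3\|v_Q\|_2^4$. H\"older's inequality gives $\mathbb{E}Z_Q^2\le(\mathbb{E}|Z_Q|)^{2/3}(\mathbb{E}Z_Q^4)^{1/3}$, so
\[
\mathbb{E}|Z_Q|\ge\frac{\|v_Q\|_2}{\sqrt3}\ge\frac{\|v_Q\|_1}{\sqrt{3b}}\ge18000\,\sigma\|v_Q\|_1 .
\]
Hence some $\xi\in\Xi$ has $\sum_Q|Z_Q|\ge18000\,\sigma\|v\|_1$. Let $\Xi'$ consist of the $2^r|\Xi|$ vectors obtained from members of $\Xi$ by negating any set of blocks. Negating the blocks with $Z_Q<0$ shows that
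\begin{equation}\label{eq:corr}
\max_{\xi\in\Xi'}\ \langle\xi,v\rangle\ge18000\,\sigma\|v\|_1\qquad\text{for every }v\in\mathbb{R}^p .
\end{equation}

Next we build a family $\mathcal S_0$. For each $\xi\in\Xi'$, let $P=\{j:\xi_j=1\}$. If $|P|\ge k$, add all cyclic intervals of $P$ of length $k$. If $|P|<k$, add all unions of $P$ with a cyclic interval of $[p]\setminus P$ of length $k-|P|$.

Given $E$, put $v_j=\mathbf 1(j\in E)-|E|/p$. Then $v([p])=0$ and $\|v\|_1=2|E|(1-|E|/p)\ge|E|/5$. By (\ref{eq:corr}), one of the sets $P$ has $v(P)=\langle\xi,v\rangle/2\ge1800\,\sigma|E|$. In the two cases above, the average of $v(T)$ over the sets $T$ obtained from $P$ is, respectively,
\[
\frac{k}{|P|}\,v(P)\qquad\text{and}\qquad v(P)-\frac{k-|P|}{p-|P|}\,v(P)=\frac{p-k}{p-|P|}\,v(P).
\]
Both are at least $0.49\,v(P)\ge882\,\sigma|E|$. Thus some $T\in\mathcal S_0$ has
\[
|T\cap E|=\frac kp|E|+v(T)\ge\Big(\frac12+501\sigma\Big)|E| .
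\]

Finally, let $\mathcal S$ consist of all sets obtained from a member of $\mathcal S_0$ by at most $20$ exchanges of an element for a non-element. This multiplies the size of the family by $p^{O(1)}$. An exchange can increase $|T\cap E|$ by one unless $E\subseteq T$ or $T\subseteq E$. In the first case $|T\cap E|=|E|$. In the second case $|T\cap E|=k\ge0.49p\ge(\frac12+501\sigma)\,0.9p+20$. So the required bound is reached within $20$ exchanges.
\end{proof}

\section{Proof of Lemma \ref{lem:two}}\label{app:two}

\begin{proof}
Let $\mathcal T$ consist of the family $\mathcal S$ of Lemma \ref{lem:design} and all cyclic intervals of $[p]$ of lengths $k$ and $\lceil2p/3\rceil$. Suppose, for a contradiction, that $\y\in\mathbb{R}^p_{\ge0}$ has total at most $p+20$ and scores more than $k$ against $\uu(T,t)$ for all $T\in\mathcal T$ and $t\in[0,1]$.

Put $\alpha=k/p$ and $\kappa=\alpha/(1-\alpha)\in[0.99,1.01]$. For every $t\ge0$, define the disjoint sets
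\[
L_t=\{j:y_j<1-t\},\qquad H_t=\{j:y_j\ge1+\kappa t\},
\]
and let $E_t=L_t\cup H_t$. The sizes $\ell(t)=|L_t|$, $h(t)=|H_t|$ and $s(t)=\ell(t)+h(t)$ are non-increasing in $t$. We have $\int_0^\infty\ell=\sum_j\max\{1-y_j,0\}$ and $\kappa\int_0^\infty h=\sum_j\max\{y_j-1,0\}$. The bound on the total of $\y$ therefore reads
\begin{equation}\label{eq:budget}
\int_0^\infty\phi(t)\,dt\le20,\qquad\text{where}\quad\phi(t)=\kappa h(t)-\ell(t)=\frac{h(t)-(1-\alpha)s(t)}{1-\alpha}.
\end{equation}

\medskip\noindent\emph{Sets of size $k$.}
If $|T|=k$ and $t\le1$, then
\[
\score(\y,\uu(T,t))=|T\setminus L_t|+|H_t\setminus T|=k+h(t)-|T\cap E_t| .
\]
Our assumption thus gives
\begin{equation}\label{eq:h}
h(t)>|T\cap E_t|\qquad\text{for all }t\in[0,1]\text{ and all }T\in\mathcal T\text{ of size }k.
\end{equation}
We derive three lower bounds on $\phi$.
\begin{enumerate}
\item[(i)] Let $t\le1$. Averaging (\ref{eq:h}) over the cyclic intervals gives $h(t)>\alpha s(t)$. Hence $\phi(t)\ge\frac{2\alpha-1}{1-\alpha}s(t)\ge-4\sigma p$.
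\item[(ii)] Let $t\le1$ and $s(t)\le0.9p$. Apply Lemma \ref{lem:design} to $E_t$. Since $h(t)>s(t)$ is impossible, (\ref{eq:h}) gives $h(t)>(\frac12+501\sigma)s(t)+20$. As $1-\alpha\le\frac12+\sigma$, we obtain $\phi(t)\ge500\sigma s(t)+20$. We also obtain $s(t)\ge20$.
\item[(iii)] Let $t\ge1$. Then $\ell(t)=0$, so $\phi(t)=\kappa s(t)\ge500\sigma s(t)$.
\end{enumerate}
Define
\[
t_0=\inf\{t\ge0:s(t)\le0.9p\},\qquad R=\int_{t_0}^\infty s(t)\,dt .
\]
We have $t_0\le1$, because $s(1)=h(1)\le(p+20)/(1+\kappa)<0.9p$. Use (i) on $[0,t_0)$, (ii) on $(t_0,1)$ and (iii) on $(1,\infty)$. Together with (\ref{eq:budget}), this gives
\[
20\ge-4\sigma pt_0+500\sigma R+20(1-t_0).
\]
Since $20\le\sigma p$, it follows that $500\sigma R\le5\sigma pt_0$. By (ii) we also have $R\ge20(1-t_0)$. Therefore
\begin{equation}\label{eq:R}
R\le\frac{pt_0}{100}\qquad\text{and}\qquad20\le R+20t_0\le\frac{pt_0}{50}.
\end{equation}
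In particular, $t_0>0$.

\medskip\noindent\emph{Sets of size $\lceil2p/3\rceil$.}
Let $t_1=0.9t_0$, so that $s(t_1)>0.9p$. Every $L_t$ is disjoint from $H_{t_1}$, hence $\ell(t)\le p-h(t_1)$ for all $t$. By (\ref{eq:budget}) and (\ref{eq:R}),
\[
\kappa t_1h(t_1)\le\kappa\int_0^\infty h\le20+\int_0^\infty\ell\le\frac{pt_0}{50}+t_0\big(p-h(t_1)\big)+\frac{pt_0}{100}.
\]
Dividing by $t_0$ gives $(1+0.9\kappa)h(t_1)\le1.03p$, so $h(t_1)\le0.55p$. The number of projects with $y_j\ge1-t_1$ is then
\[
p-\ell(t_1)=p-s(t_1)+h(t_1)\le0.65p .
\]
By averaging, some cyclic interval $T$ of length $\lceil2p/3\rceil\le0.67p$ contains at most $0.67\cdot0.65p<0.44p$ of them. So $\y$ meets fewer than $0.44p$ demands of $\uu(T,t_1)$ inside $T$.

Outside $T$, the demands of $\uu(T,t_1)$ are at least $1+2t_1=1+1.8t_0\ge1+1.5\kappa t_0$. Since $s$ is non-increasing, the number of them that $\y$ meets is at most
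\[
h(1.5t_0)\le s(1.5t_0)\le\frac{R}{0.5t_0}\le0.02p .
\]
Altogether $\score(\y,\uu(T,t_1))<0.46p<k$, a contradiction.
\end{proof}

\end{document}
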